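# RANDOMIZED AND DETERMINISTIC APPROXIMATION OF THE RADII OF SMOOTH BODIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits showed that the Euclidean diameter of an $n$-dimensional convex body given by an oracle can be approximated in polynomial time with accuracy of order $\sqrt\varepsilon$, where $\varepsilon=(\ln n)/n$, and no better, whether or not randomization is allowed. This paper asks what remains of that conclusion when the body is smooth. Bodies are 0-symmetric and given by strong optimization oracles, arithmetic is exact, and smoothness is measured by the modulus of smoothness of the body's own norm.

The first main result is that *randomization does help for smooth bodies*. If the modulus is bounded by a function $\rho$ satisfying the usual growth conditions, then the optimal randomized accuracy is $\Theta(\rho^{-1}(\varepsilon)/\sqrt\varepsilon)$. For $\rho(t)=S^2t^2$ it tends to exactly $1/S$. The second main result is that the optimal deterministic accuracy remains $\Theta(\sqrt\varepsilon)$, even for $\rho(t)=S^2t^2$ with any fixed $S>1$.

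The randomized order of accuracy is the same in $l_p$ for $1\le p\le2$. When the ambient norm is also given by an oracle, and its dual has modulus at most $\sigma$, the order is $\rho^{-1}(\varepsilon)\sigma^{-1}(\varepsilon)/\varepsilon$. Polarity gives corresponding results for the width and inradius of uniformly convex bodies. The algorithms are Metropolis random walks.

## §0. Introduction

In this paper a *body* is a compact convex set $K=-K$ in $\mathbb R^n$ with non-empty interior. It is accessible only through an oracle that maximizes linear functions over it. An algorithm has *accuracy* $\alpha$ if its output lies between $\alpha$ times the true value and the true value.

Randomization makes the volume of such a body approximable to any accuracy [DFK91], although deterministic algorithms fail badly [BF87]. For the Euclidean diameter, width, circumradius, inradius and norm-maximum, it was proved in [BGK+01] that there is no such gain: the best polynomial-time accuracy is $\Theta(\sqrt{(\ln n)/n})$ in both models. The body that defeats randomized algorithms is a ball with two long sharp spikes. We ask whether the sharpness is essential. *How does the attainable accuracy depend on the smoothness of the body, and does randomization help when the body is smooth?*

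We measure smoothness in an affinely invariant way, by
$$\rho_K(t)=\sup_{x,y\in K}\Big\{\tfrac12\|x+ty\|_K^2+\tfrac12\|x-ty\|_K^2-\|x\|_K^2\Big\},\qquad 0\le t\le1,$$
where $\|\cdot\|_K$ is the norm with unit ball $K$. Always $t^2\le\rho_K(t)\le3t$. We call $K$ *$S$-smooth* if $\rho_K(t)\le S^2t^2$. A bound on $\rho_K$ places no restriction on how long or thin $K$ is.

Table 1 gives the answer for the Euclidean diameter. Its first row is the theorem of [BGK+01].

*Table 1. Optimal polynomial-time accuracy, with $\varepsilon=(\ln n)/n$.*

| bodies | randomized | deterministic |
|---|---|---|
| all | $\Theta(\varepsilon^{1/2})$ | $\Theta(\varepsilon^{1/2})$ |
| $\rho_K(t)\le Ct^q$, where $1<q<2$ and $C>1$ | $\Theta(\varepsilon^{1/q-1/2})$ | $\Theta(\varepsilon^{1/2})$ |
| $S$-smooth, where $S>1$ | $(1+o(1))/S$ | $\Theta(\varepsilon^{1/2})$ |

Thus the diameter of a $1.01$-smooth body can be found to within about one per cent with randomization. Without it, the problem has the same order of difficulty as for arbitrary bodies.

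The randomized column comes from a formula that treats the body and the ambient unit ball $\mathbb B$ symmetrically. Suppose that both are given by oracles, with $\rho_K\le\rho$ and $\rho_{\mathbb B^\circ}\le\sigma$, where $\rho$ and $\sigma$ are admissible in the sense of Subsection 1.B. Then the optimal randomized accuracy is
$$\Theta\left(\frac{\rho^{-1}(\varepsilon)\,\sigma^{-1}(\varepsilon)}{\varepsilon}\right).$$

The idea is as follows. The circumradius $R$ is the maximum of $x^Ty$ over $K\times\mathbb B^\circ$. Let $(x^*,y^*)$ be an optimal pair, and put $a=\rho^{-1}(\varepsilon)$ and $b=\sigma^{-1}(\varepsilon)$. Moving from $(x,y)$ to $(x\pm ax^*,y\pm by^*)$ raises the objective by $abR$ on average, while renormalizing costs a factor of about $1+\varepsilon$. Hence an improving move exists as long as $x^Ty<abR/\varepsilon$. An algorithm does not know this move, but we show that a suitable random walk makes equivalent progress in $n^{O(1)}e^{O(\varepsilon n)}$ steps.

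Several earlier results are close to ours.

* Khot and Naor [KN08] obtained randomized accuracy $\Theta(\sqrt\varepsilon)$ for arbitrary bodies in $l_p$, $1\le p<2$. For symmetric bodies this is the case $\rho(t)=3t$ of Theorem 4.2(b), which also covers the Schatten $p$-norms for $1<p\le2$.
* Eisenbrand, Rothvoss, Russo and Skorupinski [ERRS26] show that, for two arbitrary symmetric bodies given by oracles, the best approximation factor is $n$ up to a logarithm.
* Bhattiprolu, Lee and Naor [BLN21] obtain constant accuracy for bodies of bounded type-2 constant, given extra symmetry or a stronger oracle. They also show that type 2 alone does not suffice. Gunes and Naor [GN25] treat bodies invariant under permutations and sign changes of the coordinates.
* For explicitly given images of $l_q$ balls with $q\ge2$, constant accuracy follows from semidefinite programming [Nes98]. When the $k$th power of the support function is an explicit form, So [So11] obtains accuracy $\Omega(\varepsilon^{1/2-1/k})$. This is the exponent in Table 1 with $1/q+1/k=1$.

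Our algorithms need neither a formula for the body nor any symmetry beyond $K=-K$. The sources of the individual techniques are credited where they are used.

The paper is arranged as follows.

1. Background.
   - 1.A Radii, oracles and accuracy.
   - 1.B Moduli of smoothness.
   - 1.C Three known results.
2. Randomization helps for smooth bodies.
   - 2.A An escape bound for the Metropolis walk.
   - 2.B A randomized algorithm for arbitrary norms.
   - 2.C A randomized algorithm for $l_1$.
   - 2.D Limits of randomized approximation.
3. Deterministic approximation.
4. The two models compared.

## §1. Background

### §1.A. Radii, oracles and accuracy

Let $n\ge2$. We write $|x|$ for the Euclidean norm and $\mathbb B_2$ for its unit ball. The letters $c$ and $C$ denote positive absolute constants, whose values may change. The support function $h_K$ is the norm whose unit ball is the polar $K^\circ$, and
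$$h_K(y)^2=\max_x\,\big(2x^Ty-\|x\|_K^2\big).\tag{1}$$
The maximum is attained at $x=h_K(y)x_0$, where $x_0$ is any maximizer of $x^Ty$ on $K$. Formula (1) also holds with the two norms exchanged.

With respect to a unit ball $\mathbb B$, the circumradius and inradius of $K$ are
$$R_{\mathbb B}(K)=\max_{y\ne0}\frac{h_K(y)}{h_{\mathbb B}(y)}=\max_{x\in K,\;y\in\mathbb B^\circ}x^Ty,\qquad r_{\mathbb B}(K)=\frac1{R_K(\mathbb B)}=\frac1{R_{\mathbb B^\circ}(K^\circ)}.\tag{2}$$
The diameter, norm-maximum and width are $2R$, $R$ and $2r$. It therefore suffices to study $R$.

A *strong optimization oracle* for $K$ returns, given $y\neq0$, some maximizer of $x^Ty$ on $K$. As in Section 2 of [BGK+01], we use such oracles and exact real arithmetic. Evaluating an elementary function or drawing a uniform random number counts as one operation. Every body comes with radii $\underline r,\bar R$ such that $\underline r\mathbb B_2\subset K\subset\bar R\mathbb B_2$, and $\ln(\bar R/\underline r)$ is assumed to be polynomially bounded in $n$.

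An algorithm has accuracy $\alpha$ on a class of inputs if, for each input in the class, its output $R_A$ satisfies $\alpha R\le R_A\le R$. A randomized algorithm must achieve this with probability at least $3/4$. The polynomial-time accuracy is $\Theta(\varphi(n))$ if some polynomial-time algorithm has accuracy $\Omega(\varphi(n))$ and every one has accuracy $O(\varphi(n))$. The last constant may depend on the degree of the polynomial. All our upper bounds on accuracy count only oracle calls, and remain valid if oracles for the polar bodies are supplied as well.

### §1.B. Moduli of smoothness

For a function $F$, put
$$\Delta F(x;y)=\tfrac12F(x+y)+\tfrac12F(x-y)-F(x).$$
The function $\rho_K$ is convex and vanishes at $0$, so $\rho_K(t)/t$ is non-decreasing. By homogeneity, $\rho_K(t)/t^2$ is non-increasing. By the parallelogram characterization of Euclidean norms, $\rho_K(1)>1$ unless $K$ is an ellipsoid.

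Accordingly, a function $\rho:(0,1]\to(0,\infty)$ is called *admissible* if $\rho(t)/t$ is non-decreasing, $\rho(t)/t^2$ is non-increasing, and $\rho(1)>1$. Such a function is continuous and strictly increasing, and
$$\rho(1)t^2\le\rho(t)\le\rho(1)t,\qquad \rho^{-1}(k\varepsilon)\le k\rho^{-1}(\varepsilon)\quad(k\ge1,\ k\varepsilon\le1).\tag{3}$$
We write $\mathscr K(\rho)$ for the class of bodies with $\rho_K\le\rho$.

Up to absolute constants, $\rho_K$ is the usual modulus of smoothness (see Section 1.e of [LT79]), although we do not use this. The unit balls of $l_q$ and of the Schatten $q$-norm are $\sqrt{q-1}$-smooth for $2\le q<\infty$, and have modulus $O(t^q)$ for $1<q\le2$ [BCL94]. These bounds pass to central sections and linear images.

We need two forms of the standard duality between smoothness and convexity.

LEMMA 1.1. (a) *If $\rho_K(a)\le\varepsilon$ and $h_K(y)\le M$, then $\Delta h_K^2(y;z)\ge2aMh_K(z)-\varepsilon M^2$ for every $z$.*

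(b) *If $\Delta h_K^2(y;z)\ge h_K(z)^2/S^2$ for all $y$ and $z$, then $K$ is $S$-smooth.*

*Proof.* (a) Let $x$ attain the maximum in (1), so that $\|x\|_K\le M$. Choose $x'$ with $\|x'\|_K=aM$ and $x'^Tz=aMh_K(z)$. Now average the two inequalities
$$h_K(y\pm z)^2\ge2(x\pm x')^T(y\pm z)-\|x\pm x'\|_K^2.$$

(b) Given $x$ and $x'$, write the maximizers in the dual form of (1) for $x\pm x'$ as $y\pm z$. The average of $\|x\pm x'\|_K^2$ is then at most
$$2x^Ty-h_K(y)^2+2x'^Tz-h_K(z)^2/S^2\le\|x\|_K^2+S^2\|x'\|_K^2.\qquad\square$$

### §1.C. Three known results

The first is the standard estimate for spherical caps. If $v$ is uniform on the unit sphere and $y\neq0$ is fixed, then
$$\operatorname{prob}\big(|v^Ty|\ge s|y|\big)\le2e^{-ns^2/2}.\tag{4}$$

PROPOSITION 1.2 ([GLS93, Theorem 4.6.1], [DFK91], [KLS97]). *Given a body $\mathbb B$, one can find in polynomial time a linear change of coordinates after which $|y|\le h_{\mathbb B}(y)\le2n^2|y|$. In randomized polynomial time one can then generate a point whose law is within total variation distance $1/100$ of the uniform law on $\mathbb B^\circ$.*

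PROPOSITION 1.3 ([FLM77]). *Let $\mathbb B$ be the $l_1$ ball, or let $\mathbb B^\circ$ be $S'$-smooth. Then the norm with unit ball $\mathbb B$ is within a factor $2$ of a Euclidean norm on some subspace of dimension at least $cn$ or $cn/S'^2$, respectively.*

The theorem of [FLM77] concerns spaces of bounded cotype-2 constant. It applies to $l_1$, and it applies in the second case because $S'$-smoothness gives type-2 constant at most $S'$ for the dual space.

## §2. Randomization helps for smooth bodies

### §2.A. An escape bound for the Metropolis walk

Let $X$ be $\mathbb R^n$ or the torus $(\mathbb R/2\pi\mathbb Z)^n$. Let $\Phi:X\to\mathbb R$ be continuous, and let $0<\eta\le1$. At each step, the *Metropolis walk* stays at its position $y$ with probability $1/2$. Otherwise it picks $y'$ uniformly within distance $\eta$ of $y$, and moves there with probability $\min\{1,e^{\Phi(y')-\Phi(y)}\}$. The walk is reversible with respect to the possibly infinite measure $d\mu=e^{\Phi}dy$.

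We do not need the walk to mix, only to leave a given set. Bounding such exit times by means of a vector field is an idea of Zhang, Liang and Charikar [ZLC17]. The version below uses a canonical-path argument, so that the paths may descend before they rise.

Fix a Borel set $\Omega$ with $\mu(\Omega)<\infty$, and numbers $G,H>0$ and $A\ge1$. Fix at most four smooth vector fields $V$, each with $|V|\le A$ and $|\operatorname{div}V|\le A$. For one of these fields, let $y\mapsto y_t$ be its flow, let $J_t(y)$ be the Jacobian determinant of this map, and put
$$\phi(t)=\Phi(y_t)+\ln J_t(y).$$
The path $(y_t)_{0\le t\le1}$ is called a *climb* if $y\in\Omega$ and
$$\phi(1)\ge\phi(0)+G,\qquad \phi(t)\ge\phi(0)-H\quad(0\le t\le1).$$

LEMMA 2.1. *Suppose that*

(i) *every point of $\Omega$ starts a climb;*

(ii) *every point of $\Omega$ ends at most $k$ climbs, where $k<e^G$;*

(iii) *$|\Phi(w')-\Phi(w)|\le1$ whenever $w$ lies on a climb and $|w'-w|\le\eta$.*

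*If the initial law of the walk is at most $W\mu$, then the probability that the walk lies in $\Omega$ at all times $0,\dots,T$ is at most $W\mu(\Omega)e^{-\gamma T}$, where*
$$\gamma=c\,\big(1-\sqrt{ke^{-G}}\big)^2e^{-H}\Big(\frac{\eta}{nA}\Big)^2.$$

*Proof.* Let $P$ be the transition operator on $L^2(\mu)$. It is self-adjoint, and it is positive semidefinite because the walk is lazy. Its Dirichlet form is
$$\mathscr E(u)=\langle u,u-Pu\rangle=\frac14\int\operatorname*{ave}_{|w'-w|\le\eta}\Big[(u(w)-u(w'))^2\min\{e^{\Phi(w)},e^{\Phi(w')}\}\Big]\,dw.$$
It suffices to prove that $\mathscr E(u)\ge\gamma\|u\|^2$ whenever $u$ vanishes outside $\Omega$. Indeed, $P_\Omega=1_\Omega P1_\Omega$ then has norm at most $1-\gamma$, and the probability in question is at most $W\langle1_\Omega,P_\Omega^{\,T}1_\Omega\rangle$.

Assign to each $y\in\Omega$ the first field that gives a climb. This partitions $\Omega$ into at most four Borel sets $\Omega_i$. Since $e^{\Phi(y)}\le e^{-G}e^{\Phi(y_1)}J_1(y)$, a change of variables and (ii) give
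$$\int_\Omega u(y_1)^2d\mu(y)\le ke^{-G}\|u\|^2.$$
By the triangle inequality,
$$\int_\Omega(u(y)-u(y_1))^2\,d\mu(y)\ge\big(1-\sqrt{ke^{-G}}\big)^2\|u\|^2.\tag{5}$$

Cut each climb into $m=\lceil nA/\eta\rceil$ pieces of equal duration. Fix $i$, let $Z_j$ be the image of $\Omega_i$ at time $j/m$, and write $w^+$ for $w_{1/m}$. The Cauchy–Schwarz inequality, the bound $e^{\Phi(y)}\le e^He^{\Phi(y_t)}J_t(y)$ and a change of variables give
$$\int_{\Omega_i}(u(y)-u(y_1))^2\,d\mu(y)\le me^H\sum_{j=0}^{m-1}\int_{Z_j}(u(w)-u(w^+))^2\,d\mu(w).\tag{6}$$

Let $D(w)$ be the average of $(u(w)-u(w'))^2$ over $|w'-w|\le\eta$. We have $|w^+-w|\le\eta/n$. Hence the ball of radius $(1-1/n)\eta$ about $w$ lies in the $\eta$-balls about both $w$ and $w^+$, and it has at least a quarter of their volume. Averaging over an intermediate point in this ball gives
$$(u(w)-u(w^+))^2\le8D(w)+8D(w^+).$$
By (iii), $\int_{Z_j}D\,d\mu\le4e\,\mathscr E(u)$ for $0\le j\le m$. Also $\Phi(w)\le\Phi(w^+)+1$ on $Z_j$, and the map $w\mapsto w^+$ has Jacobian at least $e^{-A/m}\ge e^{-1}$. Each integral on the right of (6) is therefore at most $C\mathscr E(u)$. Summing over $i$ and comparing with (5) completes the proof. □

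Climbs will be found by means of the following observation.

LEMMA 2.2. *Let $0<G\le H/3$. Suppose that $\phi:[-1,1]\to\mathbb R$ satisfies $\Delta\phi(0;1)\ge G$, and that for some real $\xi$,*
$$\phi(t)\ge\phi(0)+\xi t-H/3\qquad(-1\le t\le1).\tag{7}$$
*Then, for one choice of sign, $\phi(\pm1)\ge\phi(0)+G$ and $\phi(\pm t)\ge\phi(0)-H$ for $0\le t\le1$.*

*Proof.* We may assume that $\xi\ge0$. If $\phi(1)\ge\phi(0)+G$, take the plus sign. Otherwise $\phi(-1)\ge\phi(0)+G$, and (7) at $t=1$ gives $\xi\le G+H/3\le2H/3$. The minus sign then works. □

### §2.B. A randomized algorithm for arbitrary norms

THEOREM 2.3. *There is a randomized algorithm whose input consists of bodies $K,\mathbb B\subset\mathbb R^n$ and numbers $0<\delta\le1/24$ and $\delta^2/n\le\varepsilon\le\delta^2$. After the preprocessing of Proposition 1.2, it uses at most*
$$(n/\delta)^C\exp(C\varepsilon n/\delta^2)$$
*operations and oracle calls, and outputs a number $R_A\le R_{\mathbb B}(K)$. If $\rho_K(a)\le\varepsilon$ and $\rho_{\mathbb B^\circ}(b)\le\varepsilon$, then, with probability at least $3/4$,*
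$$R_A\ge(1-3\delta)\,\frac{ab}{\varepsilon}\,R_{\mathbb B}(K).$$
*The algorithm does not need to know $a$ or $b$.*

*Proof.* Since every modulus lies between $t^2$ and $3t$, we may assume that $a,b\in[\varepsilon/3,\sqrt\varepsilon]$. Put $R=R_{\mathbb B}(K)$ and $g=h_{\mathbb B}$, and choose coordinates as in Proposition 1.2. The number $\lambda_0=\max_ih_K(e_i)$ then satisfies $\lambda_0/(2n^2)\le R\le\sqrt n\,\lambda_0$. For a sufficiently large absolute constant $C_1$, set
$$M^2=C_1n/\delta^2,\qquad E=\varepsilon M^2\ge1,\qquad \eta=c\,\varepsilon^2/(n^2M).$$

*The algorithm.* For each integer power $\lambda$ of $1+\delta$ in the interval $[\varepsilon\lambda_0/(72n^2),\sqrt n\lambda_0]$, put
$$f=h_K/\lambda,\qquad \Phi=f^2-g^2.$$
Run the Metropolis walk for $T$ steps from a nearly uniform point of $\sqrt n\,\mathbb B^\circ$, where $T$ is specified below. Output the largest value of $h_K(y)/g(y)$ encountered. By (2), this is at most $R$.

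For one of these values of $\lambda$, the number $\beta=R/\lambda=\max f/g$ satisfies
$$(1+\delta)\frac{\varepsilon}{ab}\le\beta\le(1+\delta)^2\frac{\varepsilon}{ab}\le\frac{36}\varepsilon .\tag{8}$$
Fix that value, and define
$$U=\{y:f(y)^2<(1-\delta)g(y)^2\},\qquad \Omega=\{y\in U:g(y)\le M\}.$$
Almost surely the walk never visits $0$. If it visits any other point outside $U$, then the output is at least $\lambda\sqrt{1-\delta}\ge(1-3\delta)abR/\varepsilon$. Thus we must show that the walk leaves $U$.

*The climbs.* Choose $z$ with $g(z)=bM$ and $f(z)=\beta bM$. We use the two constant fields $\pm z$, whose flows have Jacobian $1$. For $y\in\Omega$ we have $f(y)\le g(y)\le M$. The hypothesis on $\mathbb B^\circ$, and Lemma 1.1(a) applied to $K/\lambda$, give
$$\Delta g^2(y;z)\le E,\qquad \Delta f^2(y;z)\ge2ab\beta M^2-E.$$
By (8), it follows that
$$\Delta\Phi(y;z)\ge2\delta E\qquad(y\in\Omega).\tag{9}$$

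The convex function $t\mapsto f(y+tz)^2$ lies above a supporting line at $t=0$. The excess of $g(y+tz)^2$ over a supporting line at $0$ is convex and non-negative, and its values at $\pm1$ sum to at most $2E$. This excess is therefore at most $2E$ on $[-1,1]$. Hence $\phi(t)=\Phi(y+tz)$ satisfies (7) with $H=6E$. Lemma 2.2, with $G=2\delta E$, now gives condition (i) of Lemma 2.1.

If two climbs ended at a point $w\in\Omega$, then $\Phi(w)$ would exceed both $\Phi(w+z)$ and $\Phi(w-z)$, contrary to (9). So (ii) holds with $k=1$.

A point $w$ on a climb has $g(w)\le2M$. For $|w'-w|\le\eta$ we therefore have
$$|\Phi(w')-\Phi(w)|\le(\beta^2+1)\cdot5M\cdot2n^2\eta\le1,$$
which is (iii). Since $|z|\le M$, we may take $A=M$. Lemma 2.1 thus applies with a number $\gamma$, known to the algorithm, such that
$$1/\gamma\le(nM/\delta)^Ce^{6E}.$$
We take $T=\lceil2n/(\delta\gamma)\rceil$, which gives the stated running time.

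*Leaving $U$.* Suppose first that the starting point is exactly uniform on $\sqrt n\,\mathbb B^\circ$. Since $\Phi\ge-n$ there, its law is at most $W\mu$, where $W=e^n/(n^{n/2}\operatorname{vol}\mathbb B^\circ)$. The measure $\mu$ is invariant, so the same bound holds at every later time. Further,
$$W\int e^{-\delta g^2/2}\,dy=W\Big(\frac2\delta\Big)^{n/2}\Gamma\Big(1+\frac n2\Big)\operatorname{vol}\mathbb B^\circ\le e^n\Big(\frac2\delta\Big)^{n/2}\le e^{n/\delta}.$$
On $U$ we have $\Phi\le-\delta g^2$. Consequently,
$$W\mu(\Omega)\le e^{n/\delta},\qquad W\mu(U\setminus\Omega)\le e^{n/\delta-\delta M^2/2}.$$

A walk that stays in $U$ up to time $T$ either stays in $\Omega$ or visits $U\setminus\Omega$. The probability of this is at most
$$e^{-n/\delta}+(T+1)e^{n/\delta-\delta M^2/2}.$$
Since $6E\le6\delta^2M^2\le\delta M^2/4$, the second term is at most $(nM/\delta)^Ce^{(1-C_1/4)n/\delta}$. This is below $1/100$ when $C_1$ is large enough. The inexact starting law adds at most $1/100$ to the probability of failure. □

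### §2.C. A randomized algorithm for $l_1$

The polar of the $l_1$ ball is the cube, which is far from smooth. We therefore replace each sign $\pm1$ by a point on a circle, a device familiar from low-rank relaxations of maximum cut (see [MMMO17]).

THEOREM 2.4. *Let $1/n\le\varepsilon\le1/16$. There is a randomized algorithm that uses at most $n^Ce^{15\varepsilon n}$ operations and oracle calls, and that approximates the $l_1$ circumradius with accuracy $a/(32\sqrt\varepsilon)$ for all bodies with $\rho_K(a)\le\varepsilon$.*

*Proof.* Again assume that $a\ge\varepsilon/3$. Put $b=\sqrt\varepsilon$ and $R=\max_{x\in K}\|x\|_1$. For a point $y$ of the torus, let $p(y)=(\cos y_j)_j$ and $s(y)=(\sin y_j)_j$. Given $\lambda>0$, put $f=h_K/\lambda$ and
$$\Phi=n\big(f(p)^2+f(s)^2\big).$$
Run the Metropolis walk from a uniform point, with $\eta=c/n^2$. Do this for every power of two $\lambda$ in $[\lambda_0/(96\sqrt n),n\lambda_0]$, where $\lambda_0=\max_ih_K(e_i)$. Output the largest $l_1$ norm of any point returned by the oracle.

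Since $\lambda_0\le R\le n\lambda_0$, one of these values makes $\beta=R/\lambda$ satisfy
$$16\,b/a\le\beta\le32\,b/a\le96\sqrt n.$$
Rescale $K$ so that this $\lambda$ is $1$. Let $\Omega$ be the closed set of those $y$ for which each of $p(y)$ and $s(y)$ has a maximizer on $K$ of $l_1$ norm at most $1$. Outside $\Omega$, the oracle returns a point of norm greater than $1\ge aR/(32b)$. So it suffices to show that the walk leaves $\Omega$.

Choose $x^*\in K$ with $\|x^*\|_1=\beta$, and signs $z_j=\pm1$ with $z_jx_j^*=|x_j^*|$. The four fields are
$$\pm(bz_j\sin y_j)_j\qquad\text{and}\qquad\pm(bz_j\cos y_j)_j,$$
for which we may take $A=n$.

Fix $y\in\Omega$. One of the sums $\sum|x_j^*|\sin^2y_j$ and $\sum|x_j^*|\cos^2y_j$ is at least $\beta/2$. By symmetry, suppose that it is the first. Follow the field $(-bz_j\sin y_j)_j$ for $-1\le t\le1$, and write $p_t,s_t$ for the values of $p,s$ along the way. Then $\dot p_0=(bz_j\sin^2y_j)_j$, so
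$$x^{*T}\dot p_0\ge b\beta/2.$$
Direct differentiation gives $\|\ddot p_t\|_\infty,\|\ddot s_t\|_\infty\le2\varepsilon$ and $|(\ln J_t)''|\le n\varepsilon$. Hence $p_t$ and $s_t$ differ from their linear approximations at $t=0$ by at most $\varepsilon$ in the $l_\infty$ norm, and $\ln J_t$ differs from its linear approximation by at most $n\varepsilon/2$.

Since $y\in\Omega$, we have $f(p_0)\le1$, and the maximum in (1) for $p_0$ is attained at a point $x\in K$ with $\|x\|_1\le1$. Therefore
$$f(p_t)^2\ge2x^Tp_t-\|x\|_K^2\ge f(p_0)^2+2t\,x^T\dot p_0-2\varepsilon.$$
The analogous bound holds for $s_t$. Thus (7) holds with $H=15n\varepsilon$.

Next, use the points $x\pm ax^*$ in (1). Since $b\le1/4$ and $ab\beta\ge16\varepsilon$, we obtain
$$\begin{aligned}\tfrac12f(p_1)^2+\tfrac12f(p_{-1})^2&\ge x^T(p_1+p_{-1})+ax^{*T}(p_1-p_{-1})-\|x\|_K^2-\varepsilon\\&\ge f(p_0)^2-3\varepsilon+a\beta(b-2\varepsilon)\\&\ge f(p_0)^2+5\varepsilon.\end{aligned}$$
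It follows that $\Delta\phi(0;1)\ge n(5\varepsilon-2\varepsilon-\varepsilon/2)\ge2$. By Lemma 2.2, condition (i) of Lemma 2.1 holds with $G=2$.

Condition (ii) holds with $k=4<e^2$. Condition (iii) holds because $\Phi$ is $4n\beta^2$-Lipschitz. Finally, $\Phi\ge0$ everywhere and $\Phi\le2n$ on $\Omega$, so $W\mu(\Omega)\le e^{2n}$ for the uniform start. Hence $\lceil3n/\gamma\rceil\le n^Ce^{15\varepsilon n}$ steps suffice. □

### §2.D. Limits of randomized approximation

To show that these algorithms are optimal, we hide a spike that is as long as the prescribed smoothness permits.

LEMMA 2.5. *Let $|v|=1$, $L\ge1$ and $0<\theta\le1/(8L)$. There is a body $K=K(v,L,\theta)$, equal to $\mathbb B_2$ when $L=1$, such that*

(a) *$\|x\|_K=|x|$ whenever $|v^Tx|\le\theta|x|/2$;*

(b) *$Lv/(1+L\theta)\in K$;*

(c) *$\rho_K(t)\le t^2+\min\{(L^2-1)t^2,\ 8L\theta t\}$.*

*Proof.* Put $\tau=\theta/L$ and $s=v^Tx$, and define
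$$\psi(x)=\begin{cases}s^2,&|s|\le\tau|x|,\\ 2\tau|s||x|-\tau^2|x|^2,&|s|>\tau|x|.\end{cases}$$
This function is continuously differentiable, with $0\le\psi(x)\le2\tau|x|^2$ and $|\nabla\psi(x)|\le4\tau|x|$. Its Hessian is $2vv^T$ inside the first region, and has norm at most $6\tau+2\tau^2\le8\tau\le1$ in the second. Thus $\nabla\psi$ is Lipschitz, and almost everywhere the eigenvalues of the Hessian lie in $[-8\tau,2]$.

Since $8\tau L^2\le1$, the function
$$F(x)=|x|^2+(L^2-1)\psi(x)$$
is convex. It is also even and homogeneous of degree two. Hence $F=\|\cdot\|_{K_0}^2$ for a body $K_0$, and
$$(1+L\theta)^{-1}\mathbb B_2\subset K_0\subset\mathbb B_2.\tag{10}$$
For $x,y\in\mathbb B_2$ and $t\le1$, the bounds on the Hessian and the gradient give $\Delta\psi(x;ty)\le\min\{t^2,8\tau t\}$. So $K_0$ satisfies (c).

Let $K=\Lambda K_0$, where $\Lambda$ multiplies $v$ by $L$ and fixes $v^\perp$. Then (c) persists, and (b) follows from (10). If $|s|\le\theta|x|/2$, then the point $\tilde x=\Lambda^{-1}x$ has $|\tilde x|\ge|x|/2$ and $|v^T\tilde x|=|s|/L\le\tau|\tilde x|$. Hence
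$$\|x\|_K^2=F(\tilde x)=|\tilde x|^2+(L^2-1)s^2/L^2=|x|^2.\qquad\square$$

THEOREM 2.6. *Let $2\le N\le e^n$ and $\varepsilon=(\ln N)/n$. Let $\rho$ and $\sigma$ be admissible. Consider a randomized algorithm that makes at most $N$ oracle calls and has accuracy $\alpha$ for the circumradius.*

(a) *If it works for all $K\in\mathscr K(\rho)$ in the Euclidean norm, then $\alpha\le C_\rho\,\rho^{-1}(\varepsilon)/\sqrt\varepsilon$, where $C_\rho$ depends only on $\rho(1)$.*

(b) *If it works for all pairs $K,\mathbb B$ given by oracles with $K\in\mathscr K(\rho)$ and $\mathbb B^\circ\in\mathscr K(\sigma)$, then $\alpha\le C_\rho C_\sigma\,\rho^{-1}(\varepsilon)\sigma^{-1}(\varepsilon)/\varepsilon$.*

(c) *If it works for all such pairs in which $K$ is $S$-smooth and $\mathbb B^\circ$ is $S'$-smooth, where $1\le S,S'\le1/(64\sqrt\varepsilon)$, then*
$$\alpha\le\frac{(1+8S\sqrt\varepsilon)(1+8S'\sqrt\varepsilon)}{SS'}.$$
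*When $S'=1$, it is enough that the algorithm work for $\mathbb B=\mathbb B_2$.*

*Proof.* We use the coupling argument of [LS92] and [BGK+01]. Let $\theta=8\sqrt\varepsilon$, and let $v$ be a random unit vector. Run the algorithm twice with the same random choices. The first input is $(\mathbb B_2,\mathbb B_2)$. The second is
$$K=K(v,L,\theta),\qquad \mathbb B=K(v,L',\theta)^\circ,$$
where $K(v,1,\theta)$ means $\mathbb B_2$ for every $\theta$.

By (4), with probability at least $1-2N^{-7}\ge63/64$, every query $y$ of the first run satisfies $|v^Ty|<\theta|y|/2$. The norms of Lemma 2.5 are Euclidean near such a $y$. Hence $y/|y|$ is a valid answer for both bodies and for their polars, and the two runs can be made to coincide. With positive probability they coincide and are both correct. In that event $\alpha R_{\mathbb B}(K)\le R_A\le1$.

For (c), take $L=S$ and $L'=S'$, and apply (2) and Lemma 2.5(b),(c).

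For (a) and (b), put $a=\rho^{-1}(\varepsilon)$ and $\kappa=(\rho(1)-1)/\rho(1)^2$, and take
$$L=\max\{1,\ \kappa\sqrt\varepsilon/(64a)\}.$$
Suppose that $L>1$. Then $L\theta=\kappa\varepsilon/(8a)\le1/8$, by (3). Admissibility gives $\rho(t)\ge\min\{\varepsilon t^2/a^2,\varepsilon t/a\}$, so
$$\rho_K(t)\le t^2+\kappa\rho(t)\le\big(1/\rho(1)+\kappa\big)\rho(t)\le\rho(t).$$
Whether or not $L>1$, the body $K$ therefore belongs to $\mathscr K(\rho)$ and contains $Lv/2$. Take $L'=1$ for (a), and define $L'$ from $\sigma$ in the same way for (b). By (2), both assertions follow with $C_\rho=128/\kappa$. □

By (10), all these bodies are within Banach–Mazur distance $9/8$ of an ellipsoid. The accuracy is thus governed by the modulus of smoothness itself, and cannot be read off from an isomorphic invariant such as Rademacher type.

## §3. Deterministic approximation

Against a deterministic algorithm, the body need agree with the ball only in finitely many known directions. This leaves room for a much longer hidden axis. The construction is a homogeneous version of the standard formula for interpolating values and gradients by a strongly convex function (see [THG17]).

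LEMMA 3.1. *Let $u_1,\dots,u_N$ be unit vectors in $\mathbb R^n$, where $N\ge2$, and let $0<\nu\le1/2$. Put $\theta=8\sqrt{(\ln N)/n}$. There is a $\sqrt{1+6\nu}$-smooth body $K$ such that*
$$\|u_j\|_K=h_K(u_j)=1\quad(1\le j\le N),\qquad R_{\mathbb B_2}(K)\ge\nu/\theta.$$

*Proof.* Let $Y$ be the union of the lines $\mathbb Ru_j$. The set $Y+Y$ lies in at most $N^2$ planes. Apply (4), with $s=\theta/2$, to an orthonormal basis of each plane. Since $4N^2\cdot N^{-8}<1$, there is a unit vector $v$ with
$$|v^Tw|\le\theta|w|\qquad(w\in Y+Y).$$
Put $L=\nu/\theta$ and $Q(w)=(1-\nu)|w|^2+L^2(v^Tw)^2$. Then
$$Q(w)\le(1-\nu+\nu^2)|w|^2\le(1-\nu/2)|w|^2\qquad(w\in Y+Y).\tag{11}$$

Define
$$F(y)=\sup_{u\in Y}\big\{2u^Ty-|u|^2+Q(y-u)\big\}.$$
This function is even and homogeneous of degree two. Expanding $Q$ gives
$$F(y)-Q(y)=\sup_{u\in Y}\big\{2\nu u^Ty-2L^2(v^Tu)(v^Ty)-\big(|u|^2-Q(u)\big)\big\}.\tag{12}$$
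Thus $F-Q$ is convex, and taking $u=0$ shows that it is non-negative.

Let $\ell=|y|+L|v^Ty|$. By the Cauchy–Schwarz inequality, $\ell^2\le3Q(y)$. By (11) and the inequality $L|v^Tu|\le\nu|u|$, the expression in braces in (12) is at most
$$2\nu\ell|u|-\nu|u|^2/2\le2\nu\ell^2.$$
Consequently $Q\le F\le(1+6\nu)Q$.

It follows that $F=h_K^2$ for a body $K$, and that
$$\Delta F(y;z)\ge\Delta Q(y;z)=Q(z)\ge F(z)/(1+6\nu).$$
By Lemma 1.1(b), $K$ is $\sqrt{1+6\nu}$-smooth. Also $h_K(v)\ge\sqrt{Q(v)}\ge L$, which gives the bound on the circumradius.

For $y\in Y$, inequality (11) gives
$$F(y)=|y|^2+\sup_{u\in Y}\big\{Q(y-u)-|y-u|^2\big\}=|y|^2.$$
So $h_K(u_j)=1$. Finally, $F(y)\ge2u_j^Ty-1$ for all $y$, whence $\|u_j\|_K\le1$ by the dual form of (1). Equality holds because $1=u_j^Tu_j\le\|u_j\|_K\,h_K(u_j)$. □

THEOREM 3.2. *Let $1<S\le2$ and $N\ge2$. A deterministic algorithm that makes at most $N$ oracle calls approximates the Euclidean circumradius of $S$-smooth bodies with accuracy at most*
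$$\alpha_0=\frac{48}{S^2-1}\sqrt{\frac{\ln N}n}.$$
*If $\mathbb B$ is also given by an oracle, and both $K$ and $\mathbb B^\circ$ are $S$-smooth, then the accuracy is at most $\alpha_0^2$.*

*Proof.* Run the algorithm on the Euclidean ball, and let $u_1,\dots,u_N$ be its normalized queries, repeated if there are fewer than $N$. Take $K$ from Lemma 3.1 with $\nu=(S^2-1)/6$. Each answer $u_j$ is valid for both $K$ and $K^\circ$.

The algorithm therefore gives the same output for the pairs $(\mathbb B_2,\mathbb B_2)$, $(K,\mathbb B_2)$ and $(K,K^\circ)$. Their circumradii are $1$, $R_{\mathbb B_2}(K)\ge1/\alpha_0$ and, by (2), $R_{\mathbb B_2}(K)^2$. □

## §4. The two models compared

We first transfer the Euclidean upper bounds to other norms that are fixed and known to the algorithm.

LEMMA 4.1. *Let $\mathbb B$ be as in Proposition 1.3, with $S'$ fixed, and let $N$ be polynomial in $n$. The Euclidean bounds of Theorems 2.6(a) and 3.2 hold for $R_{\mathbb B}$, up to factors independent of $n$.*

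*Proof.* After a linear change of coordinates, $|x|\le\|x\|_{\mathbb B}\le2|x|$ on a coordinate subspace $\mathbb R^m$ with $m=\Omega(n)$. Each body $K\subset\mathbb R^m$ used in the two proofs contains $\frac12\mathbb B_2$. Its membership of the required class was established by a bound $\rho_K(t)\le t^2+\omega(t)$ with $\omega$ non-decreasing.

Define $K'\subset\mathbb R^m\times\mathbb R^{n-m}$ by
$$\|(x,x')\|_{K'}^2=\|x\|_K^2+|x'|^2/\zeta^2,$$
where $\zeta>0$ is small. Then
$$\rho_{K'}(t)\le\max_{0\le s\le1}\big\{\rho_K(st)+(1-s^2)t^2\big\}\le t^2+\omega(t).$$
One oracle call for $K$ or $K^\circ$ suffices to answer a call for $K'$ or its polar. For $\zeta$ small enough, depending only on $\mathbb B$,
$$R_{\mathbb B_2}(K)\le R_{\mathbb B}(K')\le3R_{\mathbb B_2}(K).$$
An algorithm for $R_{\mathbb B}$ thus gives one for these Euclidean inputs in dimension $m$, with a third of the accuracy. Now use (3). □

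The results can be collected as follows. They apply equally to the circumradius, diameter and norm-maximum.

THEOREM 4.2. *Fix admissible functions $\rho,\sigma$ and numbers $S,S'\ge1$. Let $\varepsilon=(\ln n)/n$.*

(a) *On $\mathscr K(\rho)$ in the Euclidean norm, the polynomial-time accuracy is $\Theta(\rho^{-1}(\varepsilon)/\sqrt\varepsilon)$ with randomization and $\Theta(\sqrt\varepsilon)$ without it.*

(b) *On $\mathscr K(\rho)$ in $l_p$ with $1\le p\le2$ fixed, or in any given sequence of norms with $S'$-smooth dual balls, it is $\Theta(\rho^{-1}(\varepsilon)/\sqrt\varepsilon)$ with randomization and $O(\sqrt\varepsilon)$ without it.*

(c) *For pairs given by oracles, with $K\in\mathscr K(\rho)$ and $\mathbb B^\circ\in\mathscr K(\sigma)$, it is $\Theta(\rho^{-1}(\varepsilon)\sigma^{-1}(\varepsilon)/\varepsilon)$ with randomization and $O(\varepsilon)$ without it.*

(d) *For pairs given by oracles, with $K$ $S$-smooth and $\mathbb B^\circ$ $S'$-smooth, the best randomized polynomial-time accuracy is $(1+o(1))/(SS')$. For $S$-smooth bodies in the Euclidean norm it is $(1+o(1))/S$.*

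*Proof.* For the randomized algorithms in (a)–(c), use Theorem 2.3 with $\delta=1/24$ and $a=\rho^{-1}(\varepsilon)$. Take $b=\sqrt\varepsilon$, $\sqrt\varepsilon/S'$ and $\sigma^{-1}(\varepsilon)$, respectively. This covers $l_p$ for $1<p\le2$, with $S'=(p-1)^{-1/2}$. For $p=1$, use Theorem 2.4. For (d), apply Theorem 2.3 with $\delta=1/n$ and with $\delta^2/n$ in place of $\varepsilon$. The deterministic algorithm in (a) is that of [BGK+01, Theorem 3.15].

The upper bounds on accuracy follow from Theorems 2.6 and 3.2 and Lemma 4.1, with $N$ a power of $n$. Here we use (3), which also shows that $\mathscr K(\rho)$ contains all $\sqrt{\rho(1)}$-smooth bodies. □

COROLLARY 4.3. *For bodies with $K^\circ\in\mathscr K(\rho)$, Theorem 4.2(a) holds for the Euclidean inradius and width. Theorem 4.2(b) holds for their inradius and width in $l_p$ when $2\le p<\infty$, and also when $p=\infty$ if an optimization oracle for $K^\circ$ is supplied.*

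*Proof.* For $p<\infty$, apply Theorem 2.3 to $R_K(\mathbb B)=1/r_{\mathbb B}(K)$. For $p=\infty$, apply Theorem 2.4 to $K^\circ$. The upper bounds follow from the identity $r_{\mathbb B}(K)=1/R_{\mathbb B^\circ}(K^\circ)$, since their proofs allow oracles for polars. □

The diameter and width of a non-symmetric convex set $K$ are the circumradius and inradius of $K-K$. The algorithms therefore apply to these two measurements whenever the hypotheses hold for $K-K$.

Two questions are left open. Outside the Euclidean case, we have proved only upper bounds on the deterministic accuracy. We have also not determined the randomized accuracy for the diameter in $l_p$ with $2<p<\infty$. Even for ellipsoids, that is the problem of approximating the $2\to p$ norm of a matrix.

The two constructions explain the difference between the models. To deceive a randomized algorithm, the body of Lemma 2.5 imitates the ball on a whole neighbourhood of an equator. It thereby takes on the curvature of the ball in the hidden direction, and for a smooth body that curvature limits the length of the hidden axis. To deceive a deterministic algorithm, the body of Lemma 3.1 need only respect the relations between pairs of queries. The hidden direction can be chosen almost orthogonal to all those pairs, so the queries say almost nothing about the curvature in that direction.
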